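# A Short Proof of the Sample Bound for Probably Approximately Optimal Query Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer that learns predicate selectivities by sampling needs to know how many samples are enough. Trummer and Koch bound the number of samples after which their algorithm has a near-optimal plan with a prescribed confidence.

We give a short, self-contained proof of that bound with the same constants. Plan costs are handled by one chain of inequalities. Sampling errors are handled by comparing the probability of a sample under two selectivity values, and no concentration inequality is imported. The proof also covers unequal sample means. It yields an actual probability guarantee even though the number of samples depends on the observed data.

## 1. Introduction

The best plan for a query depends on the selectivities of its predicates. For user-defined or crowd-evaluated predicates, these values often have to be estimated from samples. Trummer and Koch [14] therefore introduced probably approximately optimal query optimization (PAO). The task is to find a plan whose cost is within factor $\alpha$ of the optimum with confidence $\delta$.

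Their main theorem [14, Theorem 2] concerns $m$ predicates that are sampled equally often and have a common sample mean $a$. Under assumptions recalled below, it states that

$$
N=\frac{m}{2d^2}\,\ln\frac{2}{1-\delta^{1/m}},\qquad d=a\,\bigl(1-\alpha^{-1/(2m)}\bigr), \tag{1}
$$

samples suffice. Their proof establishes a test for near-optimality on a cube and shows that a certain cube passes it. It then determines which bound of that cube is closest to the mean and inverts a confidence formula taken from Hoeffding's inequality [9].

Hoeffding's inequality applies to a sample size fixed in advance, while $N$ depends on the observed mean. The theorem therefore has two readings. In the first, the confidence value *computed by the algorithm* reaches $\delta$. This is what the original proof shows. In the second, the plan obtained from $N$ samples is near-optimal with *probability* at least $\delta$. We prove both.

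This paper contributes the following:

- We prove the first reading by one chain of inequalities and one substitution.
- We replace Hoeffding's inequality by a direct comparison of the true selectivity $t$ with the values $t/(1\pm\varepsilon)$, where $\varepsilon=d/a$. This treats all sample sizes at once and proves the second reading.

Section 2 reviews earlier work. Sections 3 and 4 recall the model and the algorithm. Section 5 contains the proof, and Section 6 compares it with the original one.

## 2. Related Work

The problem, the algorithm, and bound (1) are due to Trummer and Koch [14]. Theirs is the only earlier proof of (1) known to us. They trace their near-optimality test to Chaudhuri and Narasayya [2] and Bizarro et al. [1]. Moerkotte et al. [11] and Dutt et al. [7] likewise turn multiplicative errors in estimates into multiplicative bounds on plan cost. Our Lemma 1 condenses the cost argument of [14] and adds no new principle to it.

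Summing a likelihood ratio bound over the sequences at which a condition first holds goes back to Ville [15] and Wald [16]. Howard et al. [8] give a general modern treatment. For a fixed sample size, Chen [5] and Morin et al. [12] derive Chernoff bounds by comparing two distributions (see also Mulzer [13, Section 3.4]). Our Lemma 2 uses these techniques, and the integral in its proof is the standard derivation of Pinsker's inequality for two outcomes. What we add is the observation that two fixed comparison values deliver the exponent needed for (1), whatever the sample mean turns out to be.

Lipton et al. [10], Dagum et al. [6], and Chen [3] obtain relative error guarantees by sampling until the sum of the observations reaches a threshold. The proof of Lemma 6 in [3] uses a monotonicity property related to ours. Bound (1) instead puts a threshold on the sample size times the *squared* mean. The sequential rules in [4] divide the error probability among stages, which we avoid in order to keep the constants in (1).

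## 3. Model and Assumptions

A query has $m$ predicates with unknown true selectivity vector $t\in[0,1]^m$. Sampling predicate $r$ reveals the next term of a sequence of independent bits, each equal to one with probability $t_r$. As in [14], the sequences of different predicates are independent. A *sample state* consists of a count $l_r\ge1$ and the mean $a_r$ of the first $l_r$ bits, for each $r$.

Plan $p$ has cost $C(p,s)\ge 0$ at selectivity vector $s$. It is *$\alpha$-optimal* at $s$ if $C(p,s)\le\alpha\,C(p',s)$ for all plans $p'$. We write $\preceq$ for the componentwise order. The two assumptions on costs are those of [14]:

- **Monotonicity.** If $s\preceq s'$ then $C(p,s)\le C(p,s')$.
- **Maximal sensitivity assumption (MSA).** If $f\ge1$ then $C(p,fs)\le f^m\,C(p,s)$.

We take $\alpha>1$ and $0<\delta<1$, since the remaining cases are trivial or make (1) infinite. We set

$$
\varepsilon=1-\alpha^{-1/(2m)},\qquad L=\ln\frac{2}{1-\delta^{1/m}},
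$$

so that $(1-\varepsilon)^{-m}=\sqrt\alpha$ and $(1-2e^{-L})^m=\delta$. We work with the cube

$$
B(a)=\{s\in[0,1]^m:\ |s_r-a_r|\le\varepsilon a_r\text{ for all }r\}.
$$

MSA only has to hold locally, as in [14]. We use it for pairs of vectors in $B(a)$.

A sample state is *sufficient* if $2l_r(\varepsilon a_r)^2\ge L$ for all $r$. For equal counts and equal means, this says exactly that the total number of samples is at least $N$.

## 4. Algorithm

Each iteration of the algorithm of Trummer and Koch performs these steps.

1. Compute a plan $p$ that is optimal at the current mean vector $a$.
2. Search for a cube around $a$ whose lower corner $lb$ and upper corner $ub$ pass the *corner test*: $C(p,ub)\le\alpha\,C(p',lb)$ for all plans $p'$.
3. Compute the *confidence value*
$$
\prod_{r=1}^m\max\bigl(1-2e^{-2l_rD_r^2},\,0\bigr), \tag{2}
$$
where $D_r$ is the distance from $a_r$ to the nearer cube bound in dimension $r$.
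4. Return $p$ if this value is at least $\delta$. Otherwise take more samples.

A cube bound equal to 0 or 1 cannot be violated and is ignored in $D_r$. In that case [14] also permits a one-sided formula, which only increases (2).

The analysis in [14] assumes that the search covers at least the selectivity vectors between $(1-\varepsilon)a$ and $a/(1-\varepsilon)$. We assume only that it covers $B(a)$. This is weaker because $1+\varepsilon\le1/(1-\varepsilon)$.

## 5. Formal Analysis

We show first that the current plan is near-optimal in $B(a)$, and then that $B(a)$ is likely to contain the true selectivities.

**Lemma 1.** *If $p$ is optimal at $a$, then $B(a)$ passes the corner test and $p$ is $\alpha$-optimal throughout $B(a)$.*

*Proof.* The corners of $B(a)$ satisfy $lb=(1-\varepsilon)a\preceq(1-\varepsilon)\,ub\preceq a$. For any plan $p'$, apply in turn MSA, monotonicity, the optimality of $p$, and MSA:

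$$
C(p,ub)\le\sqrt\alpha\,C\bigl(p,(1-\varepsilon)ub\bigr)\le\sqrt\alpha\,C(p,a)\le\sqrt\alpha\,C(p',a)\le\alpha\,C(p',lb).
$$

By monotonicity, $ub$ and $lb$ in the two outer terms can be replaced by any $s\in B(a)$. ∎

The next lemma concerns a single predicate, so we drop the index $r$. Here $a$ is the mean of the first $l$ bits and varies with $l$.

**Lemma 2.** *With probability at least $1-2e^{-L}$, we have $|t-a|\le\varepsilon a$ for every $l$ with $2l(\varepsilon a)^2\ge L$.*

*Proof.* If $t\in\{0,1\}$ then $a=t$ almost surely, so let $0<t<1$. Fix $c\in\{1-\varepsilon,1+\varepsilon\}$ and put $b=t/c$. Call a bit string of length $l$ and mean $a$ *bad* if $2l(\varepsilon a)^2\ge L$ and $b$ lies strictly between $t$ and $a$. A violation has $t<(1-\varepsilon)a$ or $t>(1+\varepsilon)a$, so it gives a bad prefix for one of the two values of $c$. It suffices to show that, for fixed $c$, a bad prefix occurs with probability at most $e^{-L}$. We may assume that bad strings exist, so that $0<b<1$.

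Let $w$ be a bad string with $k=la>0$ ones. Its probability under selectivity $x$ is $P_x(w)=x^k(1-x)^{l-k}$, with $0^0=1$. For $x$ between $a$ and $b$ we have $0<cx<1$ and

$$
\frac{P_x(w)}{P_{cx}(w)}=c^{-k}\left(\frac{1-x}{1-cx}\right)^{l-k}.
$$

If $c<1$, this ratio is non-increasing in $x$ and $b<a$. If $c>1$, it is non-decreasing and $b>a$. In both cases its value at $b$ is at least its value at $a$. Hence

$$
\ln\frac{P_b(w)}{P_t(w)}\ \ge\ \ln\frac{P_a(w)}{P_{ca}(w)}
= l\int_{ca}^{a}\frac{a-x}{x(1-x)}\,dx\ \ge\ 4l\int_{ca}^{a}(a-x)\,dx=2l(\varepsilon a)^2\ \ge\ L .
$$

The middle inequality uses $x(1-x)\le1/4$. It also holds for $c>1$, where both the sign of $a-x$ and the direction of integration are reversed.

Now sum over the bad strings that have no shorter bad prefix. A sequence starts with at most one of them, so

$$
\Pr(\text{some prefix is bad})=\sum_w P_t(w)\le e^{-L}\sum_w P_b(w)\le e^{-L}.\qquad∎
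$$

The sample bound follows in both readings.

**Theorem 1.** *In each sample state, let $p$ be a plan that is optimal at the mean vector.*

*(a) In a sufficient state, $p$ is $\alpha$-optimal in $B(a)$ and the confidence value is at least $\delta$. The algorithm thus terminates no later than its first iteration with a sufficient state.*

*(b) With probability at least $\delta$, the plan $p$ is $\alpha$-optimal at the true selectivities in all sufficient states simultaneously.*

*In particular, for equal counts and equal means, the $N$ samples in (1) yield an $\alpha$-optimal plan with confidence $\delta$.*

*Proof.* (a) Lemma 1 gives near-optimality. Any cube containing $B(a)$ has $D_r\ge\varepsilon a_r$, so (2) is at least $(1-2e^{-L})^m=\delta$.

(b) By independence, the event of Lemma 2 holds for all $m$ predicates with probability at least $(1-2e^{-L})^m=\delta$. Then $t\in B(a)$ in every sufficient state, and Lemma 1 applies. ∎

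Part (a) contains Theorem 2 of [14]. Part (b) needs no assumption on the cube search. It holds for every sampling scheme, whether uniform, exponential, or adaptive, because its event depends only on the $m$ bit sequences.

Part (b) makes no claim about a run that stops before its state is sufficient because it found a larger cube. Such a run has a confidence value of at least $\delta$, as in [14]. To obtain the probability guarantee, one continues sampling until the state is sufficient.

## 6. Comparing the Proofs

For the statement proved in [14], only Lemma 1 and the substitution in part (a) are needed. The single chain replaces three auxiliary results (Theorem 1, Lemma 1, and Lemma 2 of [14]). Since $B(a)$ is defined by the required radius, no distances to cube bounds have to be compared. The chain also never evaluates a cost at a selectivity above one.

For the probabilistic meaning of the bound, the original argument relies on Hoeffding's inequality. The usual proof of that inequality estimates a moment generating function and optimizes a free parameter. A further argument would then be needed for the data-dependent sample size. Lemma 2 does the work of both with one monotone ratio, one integral, and one sum.

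## 7. Conclusion

The sample bound of Trummer and Koch follows from one chain of cost inequalities and one comparison of likelihoods. It holds with unchanged constants when the sample size is determined by the observed means.

## References

[1] P. Bizarro, N. Bruno, and D. DeWitt. Progressive parametric query optimization. *IEEE TKDE*, 21(4):582–594, 2009.

[2] S. Chaudhuri and V. Narasayya. Automating statistics management for query optimizers. *IEEE TKDE*, 13(1):7–20, 2001.

[3] X. Chen. Inverse sampling for nonasymptotic sequential estimation of bounded variable means. arXiv:0711.2801, 2007.

[4] X. Chen. Sequential estimation methods from inclusion principle. arXiv:1208.1056, 2012.

[5] X. Chen. A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123, 2013.

[6] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29(5):1484–1496, 2000.

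[7] A. Dutt, V. Narasayya, and S. Chaudhuri. Leveraging re-costing for online optimization of parameterized queries with guarantees. In *SIGMOD*, 2017.

[8] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317, 2020.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[10] R. J. Lipton, J. F. Naughton, and D. A. Schneider. Practical selectivity estimation through adaptive sampling. In *SIGMOD*, pages 1–11, 1990.

[11] G. Moerkotte, T. Neumann, and G. Steidl. Preventing bad plans by bounding the impact of cardinality estimation errors. *PVLDB*, 2(1):982–993, 2009.

[12] P. Morin, W. Mulzer, and T. Reddad. Encoding arguments. *ACM Computing Surveys*, 50(3):46:1–46:36, 2017.

[13] W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

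[14] I. Trummer and C. Koch. Probably approximately optimal query optimization. arXiv:1511.01782, 2015.

[15] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[16] A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2):117–186, 1945.
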